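# The Price of Instance Optimality in Sequential Estimation of Many Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single bounded mean can be estimated by a sequential rule that is instance optimal: on every distribution, its expected sample size is within a constant factor of that of any other valid rule. Learning problems usually require many means at once, such as the risks of all hypotheses in a class. We determine how closely instance optimality can be approached in this setting. For $d$ means and a fixed confidence level, a simple two-sample rule uses $O(\sqrt{\log d})$ times as many observations as the best rule tailored to the unknown distribution, plus $O(\log(d)/\varepsilon)$ further observations, where $\varepsilon$ is the accuracy. Neither term can be improved. The additive term disappears when the accuracy is relaxed by any factor $\alpha>4$. For fixed $\varepsilon$, the optimal competitive ratio is $\Theta(\log d)$ when $\alpha<2$ and $\Theta(\sqrt{\log d})$ when $\alpha>2$. Corresponding results hold for VC classes and for means in arbitrary norms. The main tool is an entropy argument showing that any identity test for a distribution forces uniform convergence under that distribution.

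**Keywords:** uniform convergence, sequential estimation, instance optimality, identity testing

## 1. Introduction

Many procedures in machine learning and randomized computation replace a collection of expectations by sample averages. The sample size is commonly chosen from a uniform convergence bound that holds for all distributions. Such bounds can be very wasteful on the distribution at hand, because the functions may have small variances or may be strongly correlated. A natural remedy is to let the data decide when sampling should stop.

For one expectation, this remedy is essentially perfect. Dagum et al. (2000) gave a stopping rule that is optimal up to a constant factor on every bounded distribution. For a general collection of expectations, many data-dependent rules are available, but to our knowledge it has remained open how close any of them can come to this standard. The purpose of this paper is to answer that question.

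### 1.1 Sequential estimation of many means

Let $\mathcal F$ be a class of functions from $\mathcal X$ to $[0,1]$, and let $X_1,X_2,\dots$ be i.i.d. observations from an unknown distribution $P$. We identify $P$ with the vector of means $(Pf)_{f\in\mathcal F}$, and measure error in the norm $\|\mu\|=\sup_{f\in\mathcal F}|\mu_f|$.

A *procedure* consists of a possibly randomized stopping time $\tau$ and an estimate $\hat\mu$ computed at time $\tau$. It is *$(\varepsilon,\delta)$-correct* if
$$\mathbb P_Q\big(\tau<\infty,\ \|\hat\mu-Q\|>\varepsilon\big)\le\delta\qquad\text{for every distribution } Q \text{ on }\mathcal X.$$
The estimate need not be a sample average.

### 1.2 Problem formulation

The smallest possible cost on the instance $P$ is
$$T(P):=\inf\{\mathbb E_P[\tau]\ :\ (\tau,\hat\mu)\text{ is }(\varepsilon,\delta)\text{-correct}\}.$$
This is a demanding benchmark. The minimizing procedure may have $P$ built into it, and then it only needs to *verify* an answer that it already knows.

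We seek one procedure whose cost is close to $T(P)$ for all $P$. To allow for some slack in the accuracy, define the optimal competitive ratio
$$\rho_\alpha(\mathcal F):=\inf_{(\alpha\varepsilon,\delta)\text{-correct }(\tau,\hat\mu)}\ \ \sup_{P:\,T(P)<\infty}\ \frac{\mathbb E_P[\tau]}{T(P)}.$$
Instance optimality in the sense of Fagin et al. (2003) means that $\rho_1$ is bounded by a constant. Write $L=\log(1/\delta)$. When $|\mathcal F|=d$, a variance-adaptive rule combined with a union bound gives a ratio of order $1+\log(d)/L$. We are not aware of a better general guarantee.

### 1.3 Contributions

Our first contribution is a rule that, at the same accuracy as the benchmark, has expected cost of order
$$\sqrt{1+\log(d)/L}\cdot T(P)+\log(d)/\varepsilon$$
on every distribution. The second term can be removed when $\alpha>4$. In that case, $\log d$ can also be replaced by $V\log(1/\varepsilon)$ for a class of VC dimension $V$.

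Our second contribution is a pair of matching lower bounds. The square-root factor is necessary for every constant $\alpha$, and the additive term is necessary for every $\alpha<2$.

From a technical standpoint, the main step is a lower bound for identity testing that applies to every class and every null distribution. Such bounds are usually proved by designing a family of alternatives by hand. We obtain the alternatives automatically, by conditioning a sample on the function that it estimates worst.

### 1.4 Related work

Fixed-width sequential estimation has a long history, much of it asymptotic; see Chow and Robbins (1965) and the review of Wu and Kawai (2025). The optimality theorem of Dagum et al. (2000) concerns the relative error of a scalar mean, and Mnih et al. (2008) developed related rules based on empirical Bernstein bounds. The closest work on instance optimality is that of Narayanan et al. (2024). It treats scalar means, quantiles, and mixtures of distributions in the $\ell_\infty$ and Kolmogorov–Smirnov distances, but not general function classes.

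For general classes, Koltchinskii et al. (2000) and Elomaa and Kääriäinen (2002) stop when a Rademacher average becomes small. Bartlett et al. (2002) estimate error by the discrepancy between two halves of the sample, which is also the statistic used here. These analyses relate the statistic to the error of the sample average. Our results differ in comparing against *all* correct procedures.

The benchmark $T(P)$ is a form of certificate complexity (compare Grossman et al., 2020), and it is closely tied to identity testing. In total variation distance, the worst-case cost of identity testing was found by Paninski (2008) for the uniform null, and by Diakonikolas et al. (2018) at all confidence levels. Instance-wise bounds, which also involve a constant slack in $\varepsilon$, are due to Valiant and Valiant (2017) and Blais et al. (2019). In the PAC verification model of Goldwasser et al. (2021), Mutreja and Shafer (2023) proved a worst-case lower bound of order $\sqrt V/\varepsilon^2$. Theorem 4 below shows that a square-root limit on the benefit of verification holds distribution by distribution for uniform estimation.

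Our proof uses the conditioning, or "pinning," method of Montanari (2008) and Raghavendra and Tan (2012). Versions for total correlation appear in Jain et al. (2019) and in the finite de Finetti theorem of Gavalakis and Kontoyiannis (2021). Measuring a data-dependent selection by its mutual information with the sample follows Russo and Zou (2016). Our dimension-free bound adapts the birthday argument from distribution testing (see Batu et al., 2013).

**Outline.** Section 2 fixes notation, and Section 3 describes the stopping rule. Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

## 2. Preliminaries

**Notation and terminology.** The symbols $c$ and $C$ denote positive absolute constants whose values may vary, and subscripts indicate dependence on a parameter. Let $P_m$ and $P_m'$ be the empirical distributions of two independent samples of size $m$ from $P$. Define
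$$D_m=\mathbb E\|P_m-P\|,\qquad \Delta_m=\|P_m-P'_m\|,\qquad \bar\Delta_m=\mathbb E[\Delta_m],$$
as well as
$$\sigma^2=\sup_{f\in\mathcal F}\operatorname{var}_P(f),\qquad n_P=\frac{(\sigma^2+\varepsilon)L}{\varepsilon^2}.$$
Let $\mathcal G=\{\pm(f-Pf):f\in\mathcal F\}$, so that $\|Q-P\|=\sup_{g\in\mathcal G}Qg$. We write $\mathcal L(\cdot)$ for a law and $\mathrm{KL}$ for relative entropy.

An *identity test of size $n$ for $P$* is a measurable map $\phi:\mathcal X^n\to[0,1]$ such that $P^{\otimes n}\phi\ge1/2$, and $Q^{\otimes n}\phi\le\delta$ whenever $\|Q-P\|>2\varepsilon$.

**Examples of function classes.**

- *Bounded vectors.* Here $\mathcal X=[0,1]^d$, and $\mathcal F_d$ is the set of $d$ coordinate functions.
- *Classification.* Here $\mathcal F$ consists of the zero-one losses of a set of classifiers.
- *Means in a norm.* Here $\mathcal X$ is the unit ball of a norm on $\mathbb R^p$, and $\mathcal F$ consists of maps $x\mapsto(1+\langle u,x\rangle)/2$ with $u$ on the dual unit sphere.

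## 3. Methodology

### 3.1 Intuition for the stopping rule

Suppose that $P_m$ has a large error on some function $f$. Once $P_m$ is fixed, so is $f$, and a second sample will reveal the error provided that it estimates this *one* mean accurately. Hence a small value of $\Delta_m$ certifies $P_m$ as soon as $m$ is of order $n_P$, and no union bound over $\mathcal F$ is needed.

The harder question is why $\Delta_m$ should become small soon after a tailored procedure could have stopped. Suppose that $D_m$ is still large, and let $g^*\in\mathcal G$ attain the largest deviation. Conditionally on $g^*$, each observation has a distribution that is far from $P$. However, $g^*$ carries at most $\log(2d)$ nats, spread over $m$ observations. We will show that after some further conditioning, a block of about $m/\sqrt{\log d}$ observations is nearly i.i.d. The block is therefore an exact sample from $P$, and also an approximate sample from a random distribution far from $P$. No test can separate these two descriptions.

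### 3.2 The algorithm

The rule uses a margin $\gamma\in(0,1]$, chosen as
$$\gamma=\begin{cases}\alpha/4,&0<\alpha\le2,\\ (\alpha-2)/3,&2<\alpha\le4,\\ \min\{1,(\alpha-4)/4\},&\alpha>4.\end{cases}$$

> **Algorithm 1 (Two-sample stopping rule).**
>
> **Input:** $\varepsilon,\delta,\alpha$. Put $m_0=\lceil32L/(\gamma^2\varepsilon)\rceil$.
>
> **For** $m=m_0,2m_0,4m_0,\dots$ **do**
>
> 1. Draw fresh observations $X_1,\dots,X_m$ and $X_1',\dots,X_m'$.
> 2. Compute $\Delta_m$ and $\hat v_m=\sup_{f\in\mathcal F}\frac1{2m}\sum_{i=1}^m(f(X_i)-f(X_i'))^2$.
> 3. Stop if $\Delta_m\le(\alpha-\gamma)\varepsilon$ and $m\ge32(\hat v_m+\varepsilon)L/(\gamma\varepsilon)^2$.
>
> **Return:** the means $(P_mf)_{f\in\mathcal F}$ from the final round.

Let $N$ be the total number of observations drawn. The rule does not use the size or the VC dimension of $\mathcal F$. When $|\mathcal F|=d$, it needs $O(Nd)$ function evaluations and arithmetic operations.

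## 4. Main results

**Assumption 1.** The space $\mathcal X$ is standard Borel. The class $\mathcal F$ is a countable set of measurable $[0,1]$-valued functions, at least one of which takes both of the values $0$ and $1$. Also, $\varepsilon\le1/10$ and $\delta\le1/4$. In statements involving the parameter $k$, one of the following cases holds.

- *(Finite case.)* We have $|\mathcal F|=d$, and $k=\log(2d)$.
- *(VC case.)* The functions are $\{0,1\}$-valued with VC dimension $V\ge1$, and $k=V\log(1/\varepsilon)$.

This assumption is in force throughout. No condition is placed on $P$.

### 4.1 Statements of results

**Theorem 1.** *Algorithm 1 is $(\alpha\varepsilon,\delta)$-correct, and the following bounds hold for every $P$.*

*(a) In the finite case, for every $\alpha>0$,*
$$\mathbb E_P[N]\le C_\alpha\Big(\sqrt{1+k/L}\cdot T(P)+k/\varepsilon\Big).$$

*(b) In the finite and VC cases, if $\alpha>4$, then*
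$$\mathbb E_P[N]\le C_\alpha\sqrt{1+k/L}\cdot T(P).$$

*(c) For any countable class, if $\alpha>2$, then $\mathbb E_P[N]\le C_\alpha T(P)^2/L$. In the finite and VC cases, we then also have $\mathbb E_P[N]\le C_\alpha\,\varepsilon^{-1}\sqrt{1+k/L}\cdot T(P)$.*

The next result applies to all procedures.

**Theorem 2.** *Let $\alpha\ge1$ and $\varepsilon\le1/(32\alpha)$.*

*(a) If the functions in $\mathcal F$ realize every $\{0,1\}$-pattern on some set of $V\ge2$ points, then $\rho_\alpha(\mathcal F)\ge c\,\alpha^{-2}\sqrt{1+V/L}$.*

*(b) Let $\alpha<2$ and $d\ge2$. For every $(\alpha\varepsilon,\delta)$-correct procedure for $\mathcal F_d$, there is a distribution $P$ such that*
$$T(P)\le C_\alpha L/\varepsilon\qquad\text{and}\qquad\mathbb E_P[\tau]\ge c_\alpha\log(d)/\varepsilon.$$

**Corollary 3.** *Let $\alpha\ge1$ and $\varepsilon\le1/(32\alpha)$.*

*(a) For $d\ge4$,*
$$\rho_\alpha(\mathcal F_d)\asymp\begin{cases}1+\log(d)/L,&1\le\alpha<2,\\[2pt] \sqrt{1+\log(d)/L},&\alpha>2.\end{cases}$$
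*The implied constants depend only on $\alpha$, except that the upper constant also depends on $\varepsilon$ when $2<\alpha\le4$.*

*(b) For every binary class of finite VC dimension $V\ge2$, and every $\alpha>4$,*
$$c_\alpha\sqrt{1+V/L}\ \le\ \rho_\alpha(\mathcal F)\ \le\ C_\alpha\sqrt{1+V\log(1/\varepsilon)/L}.$$

*(c) Consider estimating, in a given norm on $\mathbb R^p$, the mean of a distribution on the unit ball. If $\alpha>4$, the optimal ratio is at most $C_\alpha\sqrt{1+p/L}$. This order is attained by the $\ell_1$ norm.*

**Remarks.** Part (a) shows that constant-factor instance optimality extends from one mean to $d$ means precisely when $\log d=O(\log(1/\delta))$. It also shows that the union bound has the best possible worst-case ratio at $\alpha=1$. However, Theorem 1(a) confines this obstruction to instances of very low variance. Since $T(P)\ge c\,n_P$ by Lemma 10, the square-root ratio holds at $\alpha=1$ whenever $\sigma^2\ge\varepsilon\sqrt{k/L}$. In particular, it holds for every $P$ with $\sigma>0$ once $\varepsilon$ is small.

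### 4.2 Testing and uniform convergence

The following result underlies parts (a) and (b) of Theorem 1.

**Theorem 4.** *Suppose that $P$ has an identity test of size $n$. Then, in the finite and VC cases, for every $\gamma\in(0,1]$,*
$$\mathbb E\|P_m-P\|\le(2+\gamma)\varepsilon\qquad\text{whenever}\qquad m\ge Cn\big(\gamma^{-2}+\sqrt{k/L}\big).$$

**Remarks.** Any lower bound on the error of the sample average is thereby converted into a lower bound for all tests. For example, let $P$ be uniform on $V$ points, let $\mathcal F$ contain all indicators, and let $\varepsilon$ be small. The sample average needs order $V/\varepsilon^2$ observations, and $k\asymp V$. For $L\le V$, the theorem gives $n\ge c\sqrt{VL}/\varepsilon^2$, which is the optimal bound of Diakonikolas et al. (2018).

**Further discussion of results.** A tailored procedure can be faster than Algorithm 1 at $P$. The last theorem shows that it then loses this advantage on the nearby populations $P_M$ from which a bootstrap would resample.

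**Theorem 5.** *Let $\mathcal F$ be any countable class, let $\alpha>2$, and suppose $T(P)<\infty$. There is an integer $M$ with $\mathbb E\|P_M-P\|\le6\varepsilon$ such that every $(\varepsilon,\delta)$-correct procedure satisfies*
$$\mathbb E_P[N]\le C_\alpha\Big(\mathbb E_P[\tau]+\mathbb E\big[\mathbb E_{P_M}[\tau]\big]\Big).$$

## 5. Conclusions and extensions

We have determined how much of the scalar theory of optimal stopping survives when many means are estimated together. Up to a constant relaxation of the accuracy, advance knowledge of the distribution saves at most the square root of the complexity of the class. A comparison of two sample averages attains this limit.

**Extensions.** Our results leave the following questions open.

- *Intermediate slack.* We have not determined the ratio at $\alpha=2$. For $2<\alpha\le4$, we do not know whether the square-root bound holds uniformly in $\varepsilon$.
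- *VC classes.* The two sides of Corollary 3(b) can differ by a factor of order $\sqrt{\log(1/\varepsilon)}$.
- *Individual norms.* Corollary 3(c) is sharp over all norms, but part (a) shows that particular norms admit much smaller ratios. A geometric formula for each norm would be of interest.

# Appendices

**Outline of appendices.** Appendix A deduces Theorems 1 and 5 and Corollary 3 from Theorems 2 and 4 and three propositions. Appendix B proves Theorem 4. Appendices C and D prove the propositions, and Appendix E proves Theorem 2. Lemmas 10–12 are in Appendix F.

**Conventions used in proofs.** Note that $L>1$. By Jensen's inequality, $D_m$ and $\bar\Delta_m$ are non-increasing in $m$, the sequence $m\bar\Delta_m$ is non-decreasing, and
$$D_m\le\bar\Delta_m\le2D_m.$$
We use the standard bounds $D_m\le C\sqrt{\log(2d)/m}$ in the finite case and $D_m\le C\sqrt{V/m}$ in the VC case (Boucheron et al., 2013, Chapters 2 and 13). In proving Theorem 1, we may assume $T(P)<\infty$.

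## A. Reduction to three propositions

**Proposition 6 (Analysis of the rule).** *Algorithm 1 is $(\alpha\varepsilon,\delta)$-correct. If $\bar\Delta_{m_1}\le(\alpha-2\gamma)\varepsilon$ for an integer $m_1$, then $\mathbb E_P[N]\le C_\alpha(m_1+n_P)$.*

**Proposition 7 (Resampled populations).** *Let $\gamma\in(0,1]$. Suppose that $M\ge C\gamma^{-2}n_P$ and $\bar\Delta_M>(2+\gamma)\varepsilon$. Then every $(\varepsilon,\delta)$-correct procedure satisfies*
$$\mathbb E\big[\mathbb E_{P_M}[\tau]\big]\ge\gamma M/20\qquad\text{and}\qquad M\le C_\gamma(\mathbb E_P[\tau])^2/L.$$

**Proposition 8 (Decay of the error).** *In the finite case, if $m'\ge m$, then*
$$D_{m'}\le C\sqrt{m/m'}\,(D_m+k/m).$$

**Proof of Theorem 1.** Correctness is part of Proposition 6. By Lemma 10, we have $n_P\le CT(P)$, and $P$ has an identity test of size $n\le5T(P)$.

For (a), Theorem 4 provides an integer $m\le C(n\sqrt{1+k/L}+k/\varepsilon)$ with $D_m\le3\varepsilon$ and $k/m\le\varepsilon$. Since $\alpha-2\gamma>0$, Proposition 8 gives an integer $m_1\le C_\alpha m$ with $\bar\Delta_{m_1}\le(\alpha-2\gamma)\varepsilon$. Proposition 6 now applies.

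For (b), Theorem 4 gives $m_1\le C_\alpha n\sqrt{1+k/L}$ with
$$\bar\Delta_{m_1}\le2D_{m_1}\le(4+2\gamma)\varepsilon\le(\alpha-2\gamma)\varepsilon,$$
and Proposition 6 applies again.

For (c), let $M_*$ be the supremum of the integers $M$ with $\bar\Delta_M>(2+\gamma)\varepsilon$, or zero if there are none. Proposition 7 and the bounds $T(P)\ge cn_P\ge cL$ give $M_*\le C_\alpha T(P)^2/L$. Since $2+\gamma\le\alpha-2\gamma$, Proposition 6 yields
$$\mathbb E_P[N]\le C_\alpha(M_*+n_P)\le C_\alpha T(P)^2/L.\tag{1}$$
In the finite and VC cases, we may instead take $m_1=\lceil Ck/\varepsilon^2\rceil$, which gives $\mathbb E_P[N]\le C_\alpha(k+L)/\varepsilon^2$. The geometric mean of this bound and (1) is the last assertion. ∎

**Proof of Theorem 5.** Take $M=\max\{M_*,1\}$. Then $D_M\le\bar\Delta_M\le2\bar\Delta_{M+1}\le6\varepsilon$. By Proposition 7, either $M_*\le C_\alpha n_P$ or $M_*\le C_\alpha\mathbb E[\mathbb E_{P_M}[\tau]]$. The result follows from the first inequality in (1) and the bound $n_P\le C\,\mathbb E_P[\tau]$. ∎

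**Proof of Corollary 3.** The upper bounds in (a) and (b) follow from Theorem 1 and $T(P)\ge cL/\varepsilon$. The lower bounds follow from Theorem 2, because $\mathcal F_d$ realizes all patterns on a suitable set of $\lfloor\log_2d\rfloor$ points.

For (c), fix $\alpha'\in(4,\alpha)$ and put $\zeta=1-\alpha'/\alpha$. The dual sphere has a $\zeta$-net of size at most $(3/\zeta)^p$. The maximum of $\langle u,x\rangle$ over this net is at least $1-\zeta$ times the norm of $x$. Let $\mathcal F$ consist of the maps $(1+\langle u,\cdot\rangle)/2$ with $u$ in the net. A competitor with accuracy $\varepsilon$ in the norm has accuracy $\varepsilon/2$ for $\mathcal F$. Apply Theorem 1(b) with parameters $\varepsilon/2$ and $\alpha'$, and return the sample mean vector. Its accuracy in the norm is $\alpha'\varepsilon/(1-\zeta)=\alpha\varepsilon$.

For the $\ell_1$ norm, the vectors $u\in\{-1,1\}^p$ realize all patterns on the standard basis. Theorem 2(a) applies, since the competitors in its proof return the mean of a distribution. ∎

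## B. Proof of Theorem 4

We begin with a form of the pinning lemma. The usual form has error of order $n^2/m$ times the logarithm of the alphabet size. Here the information per observation is only of order $K/m$, which gains a second power of $m$.

**Lemma 9.** *Let $X_1,\dots,X_m$ be exchangeable conditionally on $U$, where $m$ is a multiple of four. Suppose that for some probability kernel $R_U$,*
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(X_{1:m}\mid U)\,\big\|\,R_U^{\otimes m}\big)\le K<\infty.\tag{2}$$
*If $n\le m/4$, then there is an integer $0\le j<m/4$ such that $W=(U,X_{1:j})$ and $Q_W=\mathcal L(X_{j+1}\mid W)$ satisfy*
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(X_{j+1:j+n}\mid W)\,\big\|\,Q_W^{\otimes n}\big)\le\frac{4Kn^2}{m^2}.\tag{3}$$

*Proof.* For $0\le i<m$, put $Q_i=\mathcal L(X_{i+1}\mid U,X_{1:i})$ and $a_i=\mathbb E\,\mathrm{KL}(Q_i\|R_U)$. The chain rule gives $\sum_ia_i\le K$. If $j\le i$, then exchangeability gives $\mathbb E[Q_i\mid U,X_{1:j}]=Q_j$, and therefore
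$$a_i-a_j=\mathbb E\,\mathrm{KL}(Q_i\|Q_j)\ge0.$$
Thus the sequence is non-decreasing, and $a_i\le K/(m-i)\le2K/m$ for $i\le m/2$.

By the chain rule again, the left side of (3) equals $\sum_{s=0}^{n-1}(a_{j+s}-a_j)$. With $r=m/4$, we have for each $s<n$
$$\sum_{j=0}^{r-1}(a_{j+s}-a_j)=\sum_{i=r}^{r+s-1}a_i-\sum_{i=0}^{s-1}a_i\le\frac{2Ks}{m}.$$
Summing over $s$ and dividing by $r$ shows that (3) holds on average over $j$. ∎

We now prove the theorem. Lemma 10 gives $n\ge cn_P$. Let $m\ge C_1n/\gamma^2$ be a multiple of four, where $C_1\ge4$ is a large absolute constant, and suppose that $D_m>(2+\gamma)\varepsilon$. Since $D_m$ is non-increasing, it is enough to show that
$$m\le Cn\sqrt{k/L}.\tag{4}$$

By monotone convergence, there is a finite symmetric subset $\mathcal G_0\subset\mathcal G$ such that
$$D:=\mathbb E\max_{g\in\mathcal G_0}P_mg>(2+\gamma)\varepsilon.$$
Let $X_1,\dots,X_m$ be i.i.d. from $P$. Let $g^*$ maximize $P_mg$ over $\mathcal G_0$, with ties broken by a fixed ordering. Then $g^*$ is a symmetric function of the sample.

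**Step 1: The maximizer carries little information.** We construct a variable $U$ that determines $g^*$ and satisfies the hypotheses of Lemma 9 with $K\le Ck$.

In the finite case, take $U=g^*$ and $R_U=P$. The left side of (2) is the mutual information between $g^*$ and the sample, which is at most $\log(2d)$.

In the VC case, let $M=\lceil2\max\{m,V\}^2/V\rceil$, so that $M\ge2\max\{m,V\}$. Draw $Z=(Z_1,\dots,Z_M)$ i.i.d. from $P$. Independently, draw indices $I_1,\dots,I_m$ from $\{1,\dots,M\}$ without replacement, and put $X_i=Z_{I_i}$. The $X_i$ are still i.i.d. from $P$. Take $U=(Z,g^*)$, and let $R_U$ be the empirical distribution of $Z$. The $X_i$ are exchangeable given $U$.

Given $Z$, group the functions $\pm(f-Pf)\in\mathcal G_0$ by their sign and by the restriction of $f$ to $Z$. Within a group, the values $P_mg$ differ by constants that do not depend on the indices. Hence at most one member of each group can equal $g^*$. By Sauer's lemma, there are at most $2(eM/V)^V$ groups. Applying the data processing inequality to the map $i\mapsto Z_i$, the left side of (2) is at most
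$$\log\frac{M^m}{M(M-1)\cdots(M-m+1)}+I(I_{1:m};g^*\mid Z)\ \le\ \frac{m^2}{M}+\log2+V\log\frac{eM}{V}.$$
Since $2\varepsilon<D_m\le C\sqrt{V/m}$, we have $m\le CV/\varepsilon^2$, and so $M/V\le C/\varepsilon^4$. Also, $m^2/M\le V/2$. The displayed bound is therefore at most $CV\log(1/\varepsilon)$.

In either case, let $j$, $W$ and $Q_W$ be given by Lemma 9.

**Step 2: The distribution $Q_W$ is far from $P$.** Define
$$Y=\frac1{m-j}\sum_{i>j}g^*(X_i).$$
Given $W$, the function $g^*$ is fixed, and each $X_i$ with $i>j$ has law $Q_W$. Thus $\mathbb E[Y\mid W]=Q_Wg^*$.

Given the unordered sample instead, $Y$ is an average of $m-j\ge m/2$ draws without replacement. Its conditional mean is $P_mg^*$, and its conditional variance is at most $2P_m[(g^*)^2]/m$. By Lemma 11,
$$\mathbb E[Q_Wg^*]=D,\qquad\operatorname{var}(Q_Wg^*)\le\operatorname{var}(Y)\le C(\sigma^2+D)/m.$$
Since $D-2\varepsilon\ge\gamma D/3$, Chebyshev's inequality gives
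$$\mathbb P(Q_Wg^*\le2\varepsilon)\le\frac{C(\sigma^2+D)}{m\gamma^2D^2}\le\frac{Cn_P}{m\gamma^2}\le\frac18,$$
provided that $C_1$ is large enough. On the complementary event, $\|Q_W-P\|>2\varepsilon$.

**Step 3: Applying the test.** Let $\phi$ be the identity test, and consider the statistic
$$\psi=1\{Q_Wg^*>2\varepsilon\}\,\phi(X_{j+1:j+n}).$$
Under the true joint law of $(W,X_{j+1:j+n})$, the block has marginal law $P^{\otimes n}$, so $\mathbb E[\psi]\ge1/2-1/8=3/8$. Now consider the law under which $W$ has the same marginal, but the block is drawn from $Q_W^{\otimes n}$. Under this law, the mean of $\psi$ is at most $\delta$.

The relative entropy of the first law with respect to the second is the left side of (3). Lemma 12 therefore gives $cL\le4Kn^2/m^2$. This proves (4). ∎

## C. Proof of Proposition 6

**Correctness.** We first show that, outside an event of probability $2\delta^{10}$,
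$$\hat v_m+\varepsilon\ge(\sigma^2+\varepsilon)/4\qquad\text{in every round.}\tag{5}$$
This is automatic if $\sigma^2\le\varepsilon$. Otherwise, fix $f$ with $\operatorname{var}_P(f)\ge3\sigma^2/4$. The variables $(f(X_i)-f(X'_i))^2/2$ lie in $[0,1/2]$ and have mean $\operatorname{var}_P(f)$. The multiplicative Chernoff bound gives $\mathbb P(\hat v_m<\sigma^2/4)\le e^{-m\sigma^2/3}$. For $m=2^tm_0$, this is at most $\delta^{10\cdot2^t}$, and the claim follows by summing over $t$.

Under (5), the algorithm can stop only when
$$m\ge\bar m:=8(\sigma^2+\varepsilon)L/(\gamma\varepsilon)^2.$$
Consider such a round, and condition on its first sample. If $\|P_m-P\|>\alpha\varepsilon$, choose $g\in\mathcal G$ with $P_mg>\alpha\varepsilon$. Stopping then requires $P'_mg>\gamma\varepsilon$. By Bernstein's inequality, this has probability at most
$$\exp\Big(-\frac{m\gamma^2\varepsilon^2}{2(\sigma^2+\varepsilon)}\Big)=\delta^{4m/\bar m}.$$
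These probabilities sum to at most $2\delta^4$. The total probability of an incorrect output is at most $2\delta^4+2\delta^{10}\le\delta$.

**Sample size.** For $m\ge m_1$, we have $D_m\le\bar\Delta_m\le(\alpha-2\gamma)\varepsilon$. Also,
$$\hat v_m\le\sup_{g\in\mathcal G}P_m[g^2]+\sup_{g\in\mathcal G}P'_m[g^2].$$
Lemma 11 then gives
$$\operatorname{var}(\Delta_m)\le C_\alpha(\sigma^2+\varepsilon)/m,\qquad\mathbb E[\hat v_m]\le C_\alpha(\sigma^2+\varepsilon).$$
Put $m_2=m_1+C_\alpha n_P$, with a constant large enough that $m_2\ge m_0$ and the following holds. By the inequalities of Chebyshev and Markov, each of the two stopping conditions fails with probability at most $1/8$ whenever $m\ge m_2$. The rounds are independent and their sizes double, so
$$\mathbb E_P[N]\le Cm_2\sum_{t\ge0}2^t4^{-t}\le Cm_2.\qquad∎$$

## D. Proofs of Propositions 7 and 8

**Proof of Proposition 7.** Draw $Z_1,\dots,Z_M$ i.i.d. from $P$, and let $Q$ be their empirical distribution. Run the procedure on $Z_{I_1},Z_{I_2},\dots$, where the indices are i.i.d. uniform. We claim that
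$$\mathbb P(\tau\le n)\le9\delta/4\qquad\text{for every integer } n\le\gamma M/8.\tag{6}$$

Let $u\in[M-n,M]$ be the number of indices absent from $I_1,\dots,I_n$. Replace the corresponding $Z_i$ by fresh draws from $P$, and let $Q'$ be the new empirical distribution. The first $n$ steps of the run are unchanged, and they have the same joint law with $Q'$ as with $Q$. Conditionally on these steps and their indices, $\|Q-Q'\|$ is distributed as $(u/M)\Delta_u$.

We have $\bar\Delta_u\ge\bar\Delta_M>(2+\gamma)\varepsilon$. Lemma 11 and Chebyshev's inequality show that
$$\mathbb P\big(\Delta_u<(1-\gamma/8)\bar\Delta_u\big)\le\frac{Cn_P}{\gamma^2u}\le\frac19.$$
Moreover, $u/M\ge1-\gamma/8$ and $(1-\gamma/8)^2(2+\gamma)>2$. Hence $\|Q-Q'\|>2\varepsilon$ with conditional probability at least $8/9$. In that event, any output is incorrect for $Q$ or for $Q'$. This gives $\frac89\mathbb P(\tau\le n)\le2\delta$, which is (6).

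Taking $n=\lfloor\gamma M/8\rfloor$ yields $\mathbb E[\mathbb E_Q[\tau]]\ge\frac7{16}(n+1)\ge\gamma M/20$, the first assertion.

For the second, assume $\mathbb E_P[\tau]<\infty$ and take $n=\lfloor4\mathbb E_P[\tau]\rfloor$. Then $\mathbb P_P(\tau\le n)\ge3/4$, and $n\ge cL$ by Lemma 10. If $n>\gamma M/8$, then $M\le C_\gamma n^2/L$ immediately. Otherwise, the indices $I_1,\dots,I_n$ are distinct with probability at least $e^{-n^2/M}$. Given that they are distinct, the first $n$ observations are i.i.d. from $P$. By (6),
$$\tfrac34e^{-n^2/M}\le\tfrac94\delta.$$
Thus $n^2/M\ge L-\log3\ge L/5$, as needed. ∎

**Proof of Proposition 8.** For a finite set $S\subset\mathbb R^m$, let $b(S)$ and $w(S)$ denote $\mathbb E\max_{s\in S}\langle\xi,s\rangle$ for a Rademacher and a standard Gaussian vector $\xi$, respectively. We use the theorem of Bednorz and Latała (2014): there are sets $S_1,S_2$ with $S\subset S_1+S_2$ and
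$$\sup_{s\in S_1}\|s\|_1+w(S_2)\le Cb(S).$$

Suppose that $S\subset[-1,1]^m$ and $|S|\le2d$. Fix a decomposition $s=s_1+s_2$ for each $s\in S$. Clip the entries of $s_2$ to $[-1,1]$, and redefine $s_1=s-s_2$. Clipping does not increase $w(S_2)$, by the Sudakov–Fernique inequality. It also does not increase $\|s_1\|_1$, and it ensures $\|s_1\|_\infty\le2$. Hence $\|s_1\|_2^2\le Cb(S)$, and
$$w(S)\le Cb(S)+C\sqrt{k\,b(S)}\le C(b(S)+k).$$
Take $S=\{(g(X_i))_{i\le m}:g\in\mathcal G\}$. The functions in $\mathcal G$ are centered, so desymmetrization gives $\mathbb E[b(S)]\le2mD_m$. Therefore
$$\mathbb E[w(S)]\le C(mD_m+k).\tag{7}$$

Let $S'$ be the corresponding set for an independent sample of size $m'$. As $h$ ranges over the functions $(g-g')^2$ with $g,g'\in\mathcal G$, put $H=\max_h(P_{m'}h-4P_mh)_+$. We have
$$P_{m'}h-4P_mh=(P_{m'}h-2Ph)+2(Ph-2P_mh).$$
Since $0\le h\le4$, Bernstein's inequality shows that each bracket exceeds $x>0$ with probability at most $e^{-cmx}$. A union bound gives $\mathbb E[H]\le Ck/m$.

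Condition on both samples, and let $(\xi_i)$, $(\xi_i')$ and $(\zeta_g)$ be independent standard Gaussians. By the definition of $H$, the process
$$g\mapsto\frac1{\sqrt{m'}}\sum_{i\le m'}\xi_i'g(X_i')$$
has increments no larger in variance than those of
$$g\mapsto\frac2{\sqrt m}\sum_{i\le m}\xi_ig(X_i)+\sqrt H\,\zeta_g.$$
The Sudakov–Fernique inequality yields $w(S')/\sqrt{m'}\le2w(S)/\sqrt m+\sqrt{2kH}$. Take expectations, and use (7) together with the symmetrization bound $m'D_{m'}\le C\,\mathbb E[w(S')]$. ∎

## E. Proof of Theorem 2

**Constructing competitors.** Fix $P$ and a vector $a$. Suppose that for every $\delta'\le1/4$ there is a test using at most
$$s(\delta')=A\sqrt{\log(1/\delta')}+B\log(1/\delta')$$
observations, which accepts $P$ with probability at least $3/4$, and accepts any $Q$ with $\|a-Q\|>\varepsilon$ with probability at most $\delta'$. Then
$$T(P)\le Cs(\delta).\tag{8}$$
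To see this, run the tests on fresh data with $\delta'=2^{-j-1}\delta$ for $j=1,2,\dots$, and return $a$ at the first acceptance. The error probability is at most $\delta/2$ under every $Q$. The expected cost under $P$ is at most $\sum_j4^{1-j}(j+2)s(\delta)$.

For finite and VC classes, the remaining error budget $\delta/2$ allows this competitor to be cut off at the worst-case sample size, where it returns the sample average. Thus the lower bounds for these classes persist if competitors must always stop.

**Part (a).** Let $\mathcal S$ be the set of $V$ points, and let $P$ be supported on $\mathcal S$. Merging all points outside $\mathcal S$ into one symbol preserves the total variation distance from $P$. This distance is at least $\|Q-P\|$.

Diakonikolas et al. (2018) show that any known distribution on $V+1$ symbols can be tested against all distributions at total variation distance at least $\varepsilon$, with both error probabilities at most $\delta'$, using
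$$C\big(\sqrt{V\log(1/\delta')}+\log(1/\delta')\big)/\varepsilon^2$$
observations. Taking $a=P$ in (8) gives
$$T(P)\le C(\sqrt{VL}+L)/\varepsilon^2\qquad\text{for every } P\text{ supported on }\mathcal S.\tag{9}$$

Now put $\varepsilon'=\alpha\varepsilon\le1/32$. Consider an $(\varepsilon',\delta)$-correct procedure whose expected cost is at most $N_0$ for all such $P$. Lemma 10, applied at accuracy $\varepsilon'$ to the uniform distribution on two points, gives $N_0\ge cL/\varepsilon'^2$.

Let $r=\lfloor V/2\rfloor$. By the Gilbert–Varshamov bound, there are at least $e^{r/8}$ vectors $\theta\in\{-1,1\}^r$ at pairwise Hamming distance at least $r/4$. Let $P_\theta$ assign the masses $(1\pm16\varepsilon'\theta_i)/(2r)$ to the $i$th of $r$ disjoint pairs in $\mathcal S$. These distributions are $4\varepsilon'$-separated in $\|\cdot\|$, and their pairwise relative entropies are at most $C\varepsilon'^2$.

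The procedure identifies $\theta$ within $12N_0$ observations with probability at least $3/4-1/12=2/3$. Fano's inequality gives $N_0\ge cV/\varepsilon'^2$ once $V$ exceeds an absolute constant. For smaller $V$, this bound follows from the previous one. Hence $N_0\ge c(V+L)/\varepsilon'^2$, and division by (9) proves the claim.

**Part (b).** Choose $\eta\in(0,1/2)$, depending only on $\alpha$, with $2(1-\eta)^2>\alpha$. Put $q=4(1-\eta)\varepsilon$ and $x_0=(1/4,\dots,1/4)$. For $\theta\in\{0,1\}^d$, define $P_\theta$ as follows. With probability $1-q$, the observation is $x_0$. Otherwise it is *informative*: its coordinates are independent, and the $j$th equals $1/2$ with probability $\eta$ and $\theta_j$ with probability $1-\eta$.

*Each $P_\theta$ is easy to verify.* Let $A_1=\prod_j\{1/2,\theta_j\}$, and let $A_2$ be the complement of $A_1\cup\{x_0\}$. Define
$$a_j=(1-q)/4+q(1/4+\theta_j/2).$$
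Any distribution with mass $q$ on $A_1$ and mass $1-q$ at $x_0$ has its mean within $q/4=(1-\eta)\varepsilon$ of $a$. Suppose that
$$|Q(A_1)-q|\le\eta\varepsilon/2\qquad\text{and}\qquad Q(A_2)\le\eta\varepsilon/2.\tag{10}$$
Then $Q$ is within $\eta\varepsilon$ of such a distribution in total variation, so $\|a-Q\|\le\varepsilon$.

Consider the test that accepts when no observation lies in $A_2$ and the frequency of $A_1$ is within $\eta\varepsilon/4$ of $q$. Use $C\log(1/\delta')/(\eta^2\varepsilon)$ observations. Since $q\le4\varepsilon$, Chernoff bounds show that this test accepts $P_\theta$ with probability at least $3/4$, and accepts any $Q$ violating (10) with probability at most $\delta'$. By (8), $T(P_\theta)\le C_\alpha L/\varepsilon$.

*The family is hard to estimate.* Changing $\theta_j$ changes the $j$th mean by $q(1-\eta)>2\alpha\varepsilon$. Thus an $\alpha\varepsilon$-accurate output determines $\theta$. Draw $\theta$ uniformly, and let
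$$r=\Big\lfloor\frac{\log d}{2\log(1/\eta)}\Big\rfloor.$$
After $r$ informative observations, each bit of $\theta$ is still unseen with probability $\eta^r$, independently of the others. The probability of recovering $\theta$ from at most $r$ informative observations is therefore at most
$$(1-\eta^r/2)^d\le e^{-\sqrt d/2}\le1/2.$$

We may assume that $\mathbb E_{P_\theta}[\tau]<\infty$ for all $\theta$. A correct procedure then recovers $\theta$ with probability at least $3/4$, so it uses more than $r$ informative observations with probability at least $1/4$. By Wald's identity, the average of $q\,\mathbb E_{P_\theta}[\tau]$ over $\theta$ is at least $(r+1)/4$. Hence some $\theta$ satisfies $\mathbb E_{P_\theta}[\tau]\ge c_\alpha\log(d)/\varepsilon$. ∎

## F. Technical lemmas

The first lemma is the classical two-point argument.

**Lemma 10.** *An $(\varepsilon,\delta)$-correct procedure with $\mathbb E_P[\tau]<\infty$ yields an identity test for $P$ of size $\lfloor4\mathbb E_P[\tau]\rfloor$. Every identity test for $P$ has size at least $cn_P$. In particular, $T(P)\ge cn_P$.*

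*Proof.* Put $n=\lfloor4\mathbb E_P[\tau]\rfloor$, and accept when $\tau\le n$ and $\|\hat\mu-P\|\le\varepsilon$. Under $P$, this has probability at least $1-1/4-\delta\ge1/2$. If $\|Q-P\|>2\varepsilon$, then acceptance is an error under $Q$, and has probability at most $\delta$.

Now consider any identity test of size $n$. By Assumption 1, there are $f$ and $x$ with $|f(x)-Pf|\ge1/2$. Let $Q$ be the mixture of $P$ and the point mass at $x$, with weights $1-5\varepsilon$ and $5\varepsilon$. Then $\|Q-P\|>2\varepsilon$, so $\delta\ge(1-5\varepsilon)^n/2$. This gives $n\ge L/(20\varepsilon)$, which suffices when $\sigma^2\le12\varepsilon$.

Otherwise, choose $g\in\mathcal G$ with $P[g^2]\ge\sigma^2/2$. Put $t=3\varepsilon/P[g^2]<1/2$ and $dQ=(1+tg)\,dP$. Then $Qg=3\varepsilon$. Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$, we have $\mathrm{KL}(P\|Q)\le18\varepsilon^2/\sigma^2$. Lemma 12 now gives $n\ge c\sigma^2L/\varepsilon^2$. ∎

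**Lemma 11.** *Let $\mathcal H=-\mathcal H$ be a countable class of centered functions, bounded by one in absolute value, with variances at most $s^2$. If $S=\sup_{h\in\mathcal H}P_mh$, then*
$$\mathbb E\sup_{h\in\mathcal H}P_m[h^2]\le s^2+C\,\mathbb E[S],\qquad\operatorname{var}(S)\le C(s^2+\mathbb E[S])/m.$$
*In particular, $\operatorname{var}(\Delta_m)\le C(\sigma^2+\bar\Delta_m)/m$.*

*Proof.* These are standard consequences of symmetrization, contraction and the Efron–Stein inequality; see Boucheron et al. (2013, Theorem 11.8). For the last assertion, apply them to the functions $(x,x')\mapsto\pm(f(x)-f(x'))$. ∎

**Lemma 12.** *Suppose that a $[0,1]$-valued statistic has mean at least $3/8$ under $\nu$, and at most $\delta\le1/4$ under $\nu'$. Then $\mathrm{KL}(\nu\|\nu')\ge c\log(1/\delta)$.*

*Proof.* By data processing and monotonicity, the left side is at least the relative entropy of $\mathrm{Bernoulli}(3/8)$ with respect to $\mathrm{Bernoulli}(\delta)$. The ratio of this quantity to $\log(1/\delta)$ is positive and continuous on $(0,1/4]$, and it tends to $3/8$ as $\delta\to0$. ∎
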